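# Dependent Measurement Matrices in Noisy Multi-Measurement Vector Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-measurement vector (MMV) problem, $J$ signals of length $N$ with a common support are measured by $J$ random matrices. Replica analysis predicts that, for independent and identically distributed (i.i.d.) Gaussian entries, the minimum mean squared error (MMSE) is the same whether the matrices are independent or identical. This paper asks for which ensembles the dependence among the matrices can matter at all. We allow jointly Gaussian matrices of bounded power with arbitrary means and covariances. If the randomness of each matrix is spread over many more than $N$ directions, then the mutual information and the MMSE curve are asymptotically determined by the laws of the individual matrices. The bounds are dimension-free, cover phase transitions, and need no formula for the limit.

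For matrices with independent Gaussian entries the criterion is exact. Independent and identical matrices give the same MMSE curve if and only if the squared variances of the entries sum to $o(N)$. Otherwise, sharing one matrix is strictly better at high noise. As an application, the replica formula for i.i.d. Gaussian matrices holds under every jointly Gaussian dependence, for instance when all the matrices are rearrangements of one array.

## I. Introduction

Compressed sensing estimates a sparse vector from a small number of linear measurements. The multi-measurement vector (MMV) problem [2] does so for several vectors with a common support. Depending on the hardware, the vectors may be measured by one matrix, by unrelated matrices, or by modified versions of one matrix.

Zhu, Baron, and Krzakala [1] studied the first two cases for Bernoulli-Gaussian signals and matrices with i.i.d. Gaussian entries. Their replica calculations gave the same minimum mean squared error (MMSE) in both. Other work shows that such agreement is not automatic. Heckel and Bölcskei [3] obtained better recovery guarantees from different matrices. Ziniel and Schniter [4] studied the gain from a drifting matrix numerically. The state evolution equations in Hannak et al. [5] differ between the two cases for correlated signals.

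Rigorous results in this area compute a limit for a particular ensemble. For one vector, these cover i.i.d. matrices [6], [7], certain products of random matrices [8], and rotationally invariant matrices at high temperature [9]. Aubin et al. [10] treat vector-valued priors with one shared i.i.d. matrix, under an assumption that they report can be removed by later methods. To our knowledge, it has not been asked which property of an ensemble causes the agreement in [1], or whether it survives other forms of dependence.

This paper contains three main results. First, we bound the effect of any jointly Gaussian dependence in terms of one parameter $\kappa$ of the individual matrices (Theorem 1). Second, we compute the high-noise gap between independent and identical matrices (Theorem 2). It follows that $\kappa\to0$ is necessary and sufficient when the entries are independent (Corollary 1). Third, we prove the formula of [1] for i.i.d. Gaussian matrices under arbitrary jointly Gaussian dependence (Theorem 3).

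The main tool is a concentration estimate for the full posterior covariance matrix. It controls $o(N)$ linear statistics simultaneously, whereas the closest result we know [11] concerns an overlap matrix of fixed size. The term that we must bound resembles the crossing terms in the intrinsic freeness theory of Bandeira, Boedihardjo, and van Handel [12]. We bound it using the principle that a choice based on little information has little bias [13]. We implement that principle by combining Marton's inequality [14] with the regularity of smoothed densities, as Polyanskiy and Wu did for interference channels [15].

Section II defines the models. Section III compares dependent matrices, and Section IV proves the concentration estimate. Section V gives examples, Section VI concludes, and the remaining proofs are in the Appendix.

**Notations:** We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms, and $\langle\mathbf X,\mathbf Y\rangle=\operatorname{tr}\mathbf X^T\mathbf Y$. For a random symmetric matrix,
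$$\|\mathbf X\|_p=\Big(\tfrac1{NJ}\,\mathbb E\operatorname{tr}|\mathbf X|^p\Big)^{1/p}.$$
Constants in $\lesssim$ and $O(\cdot)$ depend only on the parameters $J,\rho,L$ below and on the order of any moment involved.

## II. Signal and Measurement Models

**Signal model:** Fix $J\ge2$ and $0<\rho<1$. As in [1], the signals are $\mathbf s^1,\dots,\mathbf s^J\in\mathbb R^N$, and the super symbols $\mathbf s_l=(s_l^1,\dots,s_l^J)$ are i.i.d. with law
$$P=(1-\rho)\delta_{\mathbf 0}+\rho\,\mathcal N(\mathbf 0,\mathbf I_J).$$

**Measurement model:** We observe
$$\mathbf y^j=\sqrt\gamma\,\mathbf F^j\mathbf s^j+\mathbf z^j,\qquad j=1,\dots,J.\tag{1}$$
The noise is standard Gaussian, so $\gamma=1/\Delta$ in the notation of [1]. The matrices $\mathbf F^j\in\mathbb R^{M\times N}$ are independent of the signals and noise, and are known to the estimator. Stacking gives $\mathbf y=\sqrt\gamma\,\mathbf F\mathbf s+\mathbf z$, with $\mathbf F$ block diagonal. Let $\mathbf K^j$ be the $MN\times MN$ covariance matrix of the entries of $\mathbf F^j$.

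**Definition 1 (Design).** A *design* is a joint law of $\mathbf F^1,\dots,\mathbf F^J$. It is *Gaussian* if all $JMN$ entries are jointly Gaussian. For $L\ge1$, it is *$L$-bounded* if $M\le LN$ and, for every $j$,
$$\|\mathbb E\,\mathbf F^j(\mathbf F^j)^T\|\le L,\qquad\|\mathbb E\,(\mathbf F^j)^T\mathbf F^j\|\le L,\qquad\|\mathbf K^j\|\le L.$$
Two designs have the *same marginals* if each $\mathbf F^j$ has the same law in both.

**Definition 2 (MMV-1 and MMV-2).** Given the law of one matrix, MMV-1 uses $J$ independent draws, and MMV-2 uses one draw $J$ times.

**Definition 3 (Granularity).** The *granularity* of a design is
$$\kappa=\max_j\frac1N\|\mathbf K^j\|_F^2 .$$

If a total variance of order $N$ is divided equally among $d$ directions, then $\kappa$ is of order $N/d$.

**Performance metrics:** The proofs use an auxiliary observation $\mathbf u=\sqrt t\,\mathbf s+\tilde{\mathbf z}$, with independent standard Gaussian noise. Define
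$$f(\gamma,t)=\frac{I(\mathbf s;\mathbf y,\mathbf u\mid\mathbf F)}{NJ},\qquad D(\gamma,t)=\frac{\mathbb E\big|\mathbf s-\mathbb E[\mathbf s\mid\mathbf y,\mathbf u,\mathbf F]\big|^2}{NJ}.$$
The MMSE of (1) is $D(\gamma)=D(\gamma,0)$. The symbol $\iint$ denotes integration over $(\gamma,t)\in[0,L]^2$. Since $L$ may be enlarged, every bounded range of $\gamma$ is covered.

## III. Analyses for Dependent Matrices

### A. Background and interpolation

We use two standard facts. Let $\mathcal I(\mathbf S)$ be the mutual information between a vector $\mathbf s$ with finite moments and its observation $\mathbf S^{1/2}\mathbf s$ in standard Gaussian noise. Let $\mathbf V$ be the posterior covariance. The derivatives of $\mathcal I$ in symmetric directions are [16], [17]
$$d\mathcal I[\mathbf X]=\tfrac12\mathbb E\operatorname{tr}(\mathbf X\mathbf V),\qquad d^2\mathcal I[\mathbf X,\mathbf Y]=-\tfrac12\mathbb E\operatorname{tr}(\mathbf X\mathbf V\mathbf Y\mathbf V).\tag{2}$$
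In our model, $\mathbf S=\gamma\mathbf F^T\mathbf F+t\mathbf I$ and $f=\mathbb E\,\mathcal I(\mathbf S)/NJ$. Hence $f$ is concave, and its partial derivatives satisfy $0\le f_t=D/2\le1/2$ and $0\le f_\gamma\le L/2$.

The second fact is the noncommutative Khintchine inequality [18]. For a centered Gaussian matrix $\mathbf X$ and an integer $p\ge1$,
$$\mathbb E\operatorname{tr}(\mathbf X\mathbf X^T)^p\le c_p\big[\operatorname{tr}(\mathbb E\mathbf X\mathbf X^T)^p+\operatorname{tr}(\mathbb E\mathbf X^T\mathbf X)^p\big].\tag{3}$$
Since $\|\mathbb E\mathbf F\|^2\le L$, every $L$-bounded Gaussian design satisfies
$$\mathbb E\operatorname{tr}(\mathbf F^T\mathbf F)^p\lesssim N.\tag{4}$$

**Joint posterior of signal and noise:** Put $\mathbf x=(\mathbf s^1,\mathbf z^1,\dots,\mathbf s^J,\mathbf z^J)$ and
$$\mathbf C=\operatorname{Cov}(\mathbf x\mid\mathbf y,\mathbf u,\mathbf F),\qquad\bar{\mathbf C}=\mathbb E[\mathbf C\mid\mathbf F]\preceq\mathbf I.$$
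Given $\mathbf y$, the vector $\mathbf x$ equals $\mathbf T\mathbf s$ plus a constant, where $\mathbf T$ is block diagonal with blocks $\mathbf T^j=\begin{bmatrix}\mathbf I\\-\sqrt\gamma\,\mathbf F^j\end{bmatrix}$. Thus $\mathbf C=\mathbf T\mathbf V\mathbf T^T$ and $\mathbf T^T\mathbf T=\mathbf I+\gamma\mathbf F^T\mathbf F$. By (2), $\|\mathbf C\|_2^2\le-4f_{tt}-4\gamma^2f_{\gamma\gamma}$. Integration gives a bound of a familiar type [19]:
$$\iint\|\mathbf C\|_2^2\lesssim1.\tag{5}$$

Let $\mathbf C^{ij}$ be the block of $\mathbf C$ for channels $i$ and $j$. Negating $(\mathbf s^j,\mathbf z^j,\tilde{\mathbf z}^j)$ for one $j$ preserves the joint law and negates $(\mathbf y^j,\mathbf u^j)$. Therefore
$$\bar{\mathbf C}^{ij}=\mathbf 0\qquad(i\ne j).\tag{6}$$
The random blocks $\mathbf C^{ij}$ themselves need not be small, because the signals share a support.

**The covariance map:** Every Gaussian design can be written as
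$$\mathbf F^j=\mathbf B_0^j+\sum_{k=1}^d\xi_k\mathbf B_k^j,\tag{7}$$
with deterministic $\mathbf B_k^j$ and one standard Gaussian vector $\boldsymbol\xi$. For $k\ge1$ define
$$\mathbf A_k^j=\begin{bmatrix}\mathbf 0&(\mathbf B_k^j)^T\\\mathbf B_k^j&\mathbf 0\end{bmatrix},\qquad\mathbf A_k=\bigoplus_j\mathbf A_k^j,\qquad\Phi(\mathbf X)=\sum_{k=1}^d\mathbf A_k\mathbf X\mathbf A_k.$$

**Lemma 1.** *Let $\Phi$ come from an $L$-bounded Gaussian design of granularity $\kappa$. Let $\mathbf F$ be drawn from any $L$-bounded Gaussian design of the same dimensions. Then*
$$\iint\|\Phi(\mathbf C-\bar{\mathbf C})\|_2^2\lesssim\kappa^{1/192}.$$

The next lemma removes the auxiliary observation.

**Lemma 2.** *For every $L$-bounded design satisfying (4) with $p=2$,*
$$\int_0^L[D(\gamma,0)-D(\gamma,t)]\,d\gamma\le\nu_0(t),$$
*where $\nu_0$ depends only on $J,\rho,L$, and $\nu_0(t)\to0$ as $t\to0$.*

We prove Lemma 1 in Section IV and Lemma 2 in Appendix A. Together they give the comparison.

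**Theorem 1 (Only the marginals matter).** *Consider two $L$-bounded Gaussian designs with the same marginals, with metrics $f,D$ and $\tilde f,\tilde D$. Then*
$$\sup_{[0,L]^2}|f-\tilde f|\lesssim\kappa^\alpha,\qquad\int_0^L|D(\gamma)-\tilde D(\gamma)|\,d\gamma\le\nu(\kappa).$$
*Here $\alpha>0$ is an absolute constant, $\nu$ depends only on $J,\rho,L$, and $\nu(\kappa)\to0$ as $\kappa\to0$.*

*Proof.* We may assume that $0<\kappa<1$ and that the second design has independent matrices. Write the first design as in (7), and replace $\boldsymbol\xi$ in channel $j$ by
$$\boldsymbol\xi^j=\sqrt\theta\,\boldsymbol\xi+\sqrt{1-\theta}\,\tilde{\boldsymbol\xi}^j,$$
where the $\tilde{\boldsymbol\xi}^j$ are independent copies of $\boldsymbol\xi$. As $\theta$ goes from $0$ to $1$, this joins the two designs without changing the marginals. Let $f^\theta$ be the corresponding mutual information.

The derivative $\partial\mathbf S/\partial\xi_k^j$ has one nonzero block, equal to $-\sqrt\gamma\,(\mathbf T^j)^T\mathbf A_k^j\mathbf T^j$. Mixed derivatives of $\mathbf S$ in different channels vanish. Gaussian integration by parts and (2) give
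$$\partial_\theta f^\theta=\frac1{2NJ}\sum_{i\ne j}\sum_k\mathbb E\frac{\partial^2\mathcal I}{\partial\xi_k^i\,\partial\xi_k^j}=-\frac\gamma{4NJ}\sum_{i\ne j}\sum_k\mathbb E\operatorname{tr}\big(\mathbf A_k^i\mathbf C^{ij}\mathbf A_k^j\mathbf C^{ji}\big).$$
The last double sum is $\mathbb E\langle\mathbf C^{\rm off},\Phi(\mathbf C)\rangle$, where $\mathbf C^{\rm off}$ is $\mathbf C$ with its $J$ diagonal blocks set to zero. By (6), $\Phi(\bar{\mathbf C})$ is block diagonal, so it can be subtracted from $\Phi(\mathbf C)$. Cauchy–Schwarz, (5), and Lemma 1 yield
$$\iint|\partial_\theta f^\theta|\lesssim\kappa^{1/384},\qquad\text{hence}\qquad\iint|f-\tilde f|\lesssim\kappa^{1/384}.$$
The function $f-\tilde f$ is uniformly bounded and Lipschitz on the square, so $\sup|f-\tilde f|^3\lesssim\iint|f-\tilde f|$. This proves the first bound with $\alpha=1/1152$, which we have not tried to optimize.

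Concavity in $t$ gives
$$D(\gamma,t)\le\frac2t\,[f(\gamma,t)-f(\gamma,0)]\le D(\gamma,0).\tag{8}$$
By Lemma 2, $\int_0^L|D-\tilde D|\,d\gamma\le2\nu_0(t)+O(\kappa^\alpha/t)$. Take $t=\kappa^{\alpha/2}$. ∎

**Remark 1:** The theorem can fail for signals without the symmetry behind (6). Suppose that all $J$ signals equal one standard Gaussian vector, the entries are i.i.d. $\mathcal N(0,1/N)$, and $M/N\to R\in(1/J,1)$. The limiting MMSE of MMV-2 is at least $1-R$, while that of MMV-1 vanishes as $\gamma\to\infty$.

### B. Converse at high noise

Let $D_1$ and $D_2$ be the MMSEs of MMV-1 and MMV-2. Let $c_l$ be the squared norm of column $l$ of one matrix. The following expansion, proved in Appendix B, is uniform in the dimensions.

**Theorem 2 (High-noise gap).** *For every $L$-bounded Gaussian matrix law and $0<\gamma\le1$,*
$$D_1(\gamma)-D_2(\gamma)=\frac{(J-1)\rho^2(1-\rho)^2}{2}\,\gamma^3\cdot\frac1N\sum_l\operatorname{Cov}(c_l,c_l^2)+O(\gamma^{7/2}).$$

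**Corollary 1.** *Consider a sequence of $L$-bounded matrices with independent Gaussian entries, with arbitrary means and with variances $\sigma_{\mu l}^2$. Then*
$$\int_0^L|D_1-D_2|\,d\gamma\to0\quad\Longleftrightarrow\quad\frac1N\sum_{\mu,l}\sigma_{\mu l}^4\to0.$$

*Proof.* The quantity on the right is $\kappa$, so sufficiency follows from Theorem 1. For necessity, let $c_l'$ be an independent copy of $c_l$. Since $c_l\ge0$ and $\operatorname{Var}c_l\ge2\sum_\mu\sigma_{\mu l}^4$,
$$\operatorname{Cov}(c_l,c_l^2)=\tfrac12\mathbb E\big[(c_l-c_l')^2(c_l+c_l')\big]\ge\tfrac12\mathbb E|c_l-c_l'|^3\ge4\Big(\sum_\mu\sigma_{\mu l}^4\Big)^{3/2}.$$
Theorem 2 and Jensen's inequality give
$$D_1(\gamma)-D_2(\gamma)\ge2(J-1)\rho^2(1-\rho)^2\kappa^{3/2}\gamma^3-O(\gamma^{7/2}).\tag{9}$$
Along any subsequence where $\kappa$ stays away from zero, the right side stays away from zero on a fixed interval of small $\gamma$. ∎

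**Remark 2:** The gap (9) favors the shared matrix. Intuitively, a strong shared column helps to detect a nonzero super symbol at the very position where all its amplitudes are best measured.

### C. Extension to non-Gaussian matrices

Suppose that the $MN$ tuples $(F_{\mu l}^1,\dots,F_{\mu l}^J)$ are independent, with arbitrary dependence inside each tuple. Put
$$\kappa_4=\max_j\frac1N\sum_{\mu,l}\mathbb E\big(F_{\mu l}^j-\mathbb EF_{\mu l}^j\big)^4.$$

**Corollary 2.** *For two $L$-bounded designs of this form with the same marginals and $\kappa_4\le1$, the conclusions of Theorem 1 hold with $\kappa_4$ in place of $\kappa$.*

*Proof.* We use Lindeberg's method as in [20]. For fixed $\mathbf F$, up to an additive constant,
$$\mathcal I=-\mathbb E\log\int\exp\Big(-\tfrac12|\mathbf z'|^2-\tfrac12|\mathbf u-\sqrt t\,\mathbf s'|^2\Big)P^{\otimes N}(d\mathbf s'),\qquad\mathbf z'=\mathbf z+\sqrt\gamma\,\mathbf F(\mathbf s-\mathbf s').$$
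Third derivatives in the tuple at $(\mu,l)$ are expected products of posterior moments of $s_l^j-s_l'^j$ and $z_\mu'^j$. A posterior sample $(\mathbf s',\mathbf z')$ has the law of $(\mathbf s,\mathbf z)$. Hölder's inequality therefore bounds these derivatives by $O(1)$, uniformly in $\mathbf F$.

Replace each tuple by a Gaussian tuple with the same mean and covariance. This changes $f$ by at most a constant times
$$\frac1N\sum_{j,\mu,l}\mathbb E|F_{\mu l}^j-\mathbb EF_{\mu l}^j|^3\lesssim\sqrt{\kappa_4}.$$
The resulting designs have the same marginals and $\kappa\le\kappa_4$, so the first bound follows. Expanding the trace for the centered entries proves (4) with $p=2$. Lemma 2 and (8) then give the second bound. ∎

## IV. Proof of Lemma 1

We show that $\Phi(\mathbf C)$ can be described with little information, and that so little information cannot bias $\mathbf C$.

**Moment bound:** The Gram matrix $\mathbf G=[\langle\mathbf A_k,\mathbf A_{k'}\rangle]$ is twice the sum over $j$ of the Gram matrices of the $\mathbf B_k^j$. The $j$-th of these has the same nonzero eigenvalues as $\mathbf K^j$. Hence
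$$\Phi(\mathbf I)\preceq L\mathbf I,\qquad\|\mathbf G\|\le2JL,\qquad\|\mathbf G\|_F^2\le4J^2\kappa N,\qquad\kappa\le L^2.\tag{10}$$

Write $\mathbf o=(\mathbf y,\mathbf u)$ and $\mathbf X=[\mathbf A_1\mathbf x,\dots,\mathbf A_d\mathbf x]$. Since $\Phi$ preserves the semidefinite order,
$$\mathbf 0\preceq\Phi(\mathbf C)\preceq\mathbb E[\Phi(\mathbf x\mathbf x^T)\mid\mathbf o,\mathbf F]=\mathbb E[\mathbf X\mathbf X^T\mid\mathbf o,\mathbf F].$$
Given the support, $\mathbf x$ is centered Gaussian with covariance at most $\mathbf I$. Under that conditioning, $\mathbb E\mathbf X\mathbf X^T\preceq L\mathbf I$ and $\mathbb E\mathbf X^T\mathbf X\preceq\mathbf G$. Jensen's inequality, (3), and (10) give
$$\|\Phi(\mathbf C)\|_4\lesssim1.\tag{11}$$
This proves the lemma for $\kappa\ge1$. The case $\kappa=0$ is trivial, so assume $0<\kappa<1$.

**Compression:** The map $\Phi$ is self-adjoint on symmetric matrices. Its squared eigenvalues sum to at most $\operatorname{tr}(\sum_k\mathbf A_k\otimes\mathbf A_k)^2=\|\mathbf G\|_F^2$. The eigenvectors whose eigenvalues exceed $\kappa^{1/4}$ in modulus therefore span a space $\mathcal U$ of dimension $r\lesssim\sqrt\kappa\,N$.

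Let $\mathbf W$ be the projection of $\Phi(\mathbf C)$ onto $\mathcal U$, plus an independent standard Gaussian element of $\mathcal U$. Then
$$\|\Phi(\mathbf C)-\mathbf W\|_2^2\lesssim\sqrt\kappa\,(1+\|\mathbf C\|_2^2).\tag{12}$$
The capacity formula for the Gaussian channel, the inequality $\log(1+a)\le\sqrt a$, and (11) give
$$I(\mathbf W;\mathbf o\mid\mathbf F)\le\tfrac12\big(r\,\mathbb E\|\Phi(\mathbf C)\|_F^2\big)^{1/2}\lesssim\kappa^{1/4}N.\tag{13}$$

**Bias:** Let $0<\delta\le1$, and let $\mathbf g$ be an independent standard Gaussian vector. Define $\bar{\mathbf C}_\delta\preceq\bar{\mathbf C}$ like $\bar{\mathbf C}$, but with the extra observation $\sqrt\delta\,\mathbf x+\mathbf g$. Put $\beta=\|\bar{\mathbf C}-\bar{\mathbf C}_\delta\|_1$.

The extra observation adds $\delta\mathbf T^T\mathbf T$ to $\mathbf S$. With the bounded function $b=2(f_t+\gamma f_\gamma)$, formula (2) gives
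$$\beta=b(\gamma,t)-b\big((1+\delta)\gamma,t+\delta\big)+O(\delta).$$
A change of variables shows that
$$\iint\beta\lesssim\delta.\tag{14}$$

**Lemma 3.** *Let $\mathbf W$ be generated from $(\mathbf o,\mathbf F)$ and independent randomness, with $I(\mathbf W;\mathbf o\mid\mathbf F)\le\epsilon N$. Then*
$$\big\|\mathbb E[\mathbf C\mid\mathbf W,\mathbf F]-\bar{\mathbf C}\big\|_1\lesssim\beta+\epsilon^{1/16}/\delta.$$

*Proof.* The left side is $O(1)$, so assume $\epsilon\le1$. Let $\boldsymbol\Gamma=\mathbb E[\mathbf C\mid\mathbf W,\mathbf F]-\bar{\mathbf C}_\delta$. Let $\boldsymbol\Pi$ be the projection onto its negative eigenspace, which is a function of $(\mathbf W,\mathbf F)$. We have $\operatorname{tr}|\boldsymbol\Gamma|=\operatorname{tr}\boldsymbol\Gamma-2\operatorname{tr}\boldsymbol\Pi\boldsymbol\Gamma$ and $\mathbb E\operatorname{tr}\boldsymbol\Gamma=NJ\beta$. It thus suffices to prove
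$$\mathbb E\operatorname{tr}\boldsymbol\Pi(\bar{\mathbf C}_\delta-\mathbf C)\lesssim N\epsilon^{1/16}/\delta.\tag{15}$$

*Step 1: a nearby copy independent of $\mathbf W$.* Marton's inequality [14] states that a law $Q$ and a product law $Q_0$ with $m$ factors can be coupled so that the expected number of differing factors is at most $\sqrt{m\,\mathrm{KL}(Q\|Q_0)/2}$.

The vector $\boldsymbol\omega=(\mathbf s,\mathbf z,\tilde{\mathbf z})$ consists of $O(N)$ independent factors, namely super symbols and noise entries. Apply the inequality to its conditional law given $(\mathbf W,\mathbf F)$ and its unconditional law. The expected divergence is at most $\epsilon N$. We obtain a copy $\boldsymbol\omega'$ of $\boldsymbol\omega$ that is independent of $(\mathbf W,\mathbf F)$ and differs from $\boldsymbol\omega$ in $O(N\sqrt\epsilon)$ factors on average.

The factors have bounded fourth moments, so Cauchy–Schwarz gives $\mathbb E|\boldsymbol\omega-\boldsymbol\omega'|^2\lesssim N\epsilon^{1/4}$. The matrix $\boldsymbol\Sigma=\mathbb E[(\mathbf s-\mathbf s')(\mathbf s-\mathbf s')^T\mid\mathbf F]$ satisfies $\boldsymbol\Sigma\preceq4\mathbf I$. By (4),
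$$\mathbb E|\mathbf F(\mathbf s-\mathbf s')|^2\le\big(\mathbb E\operatorname{tr}(\mathbf F^T\mathbf F)^2\big)^{1/2}\big(4\,\mathbb E\operatorname{tr}\boldsymbol\Sigma\big)^{1/2}\lesssim N\epsilon^{1/8}.\tag{16}$$

Form $\mathbf x'$ and $\mathbf o'$ from $\boldsymbol\omega'$. With $\mathbf g$ independent of all other variables, put
$$\mathbf v=\sqrt\delta\,\boldsymbol\Pi\mathbf x+\mathbf g,\qquad\mathbf v'=\sqrt\delta\,\boldsymbol\Pi\mathbf x'+\mathbf g.$$
Both $(\mathbf o,\mathbf v)$ and $(\mathbf o',\mathbf v')$ have second moment $O(N)$, and
$$\mathbb E|(\mathbf o,\mathbf v)-(\mathbf o',\mathbf v')|^2\lesssim N\epsilon^{1/8}.\tag{17}$$

*Step 2: two entropies.* Let $p_{\boldsymbol\Pi}(\mathbf v\mid\mathbf o)$ be the conditional density in the experiment where $\boldsymbol\Pi$ and $\mathbf F$ are fixed in advance. Given $(\mathbf o,\mathbf F)$, the variable $\mathbf W$ is independent of $\mathbf x$. Hence $p_{\boldsymbol\Pi}$ is the conditional density of $\mathbf v$ given $(\mathbf o,\mathbf W,\mathbf F)$. By Step 1, it is also that of $\mathbf v'$ given $(\mathbf o',\mathbf W,\mathbf F)$.

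Let $h_0$ be the differential entropy of $\mathbf g$. Then
$$\begin{aligned}-\mathbb E\log p_{\boldsymbol\Pi}(\mathbf v\mid\mathbf o)-h_0&\le\tfrac\delta2\,\mathbb E\operatorname{tr}\boldsymbol\Pi\mathbf C,\\-\mathbb E\log p_{\boldsymbol\Pi}(\mathbf v'\mid\mathbf o')-h_0&\ge\tfrac\delta2\,\mathbb E\operatorname{tr}\boldsymbol\Pi\bar{\mathbf C}_\delta.\end{aligned}\tag{18}$$
Indeed, each left side is a conditional mutual information. By (2), it is half the integral of the MMSE of the projected vector over signal-to-noise ratios in $[0,\delta]$. In the first line, that MMSE is at most its value at zero. In the second, it is at least its value under the more informative observation $\sqrt\delta\,\mathbf x'+\mathbf g$.

*Step 3: the entropies are close.* By [15, Proposition 2], if $\mathbf b$ is independent of a noise $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, the density of their sum satisfies
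$$|\nabla\log p(\mathbf e)|\le\sigma^{-2}\big(3|\mathbf e|+4\,\mathbb E|\mathbf b|\big).$$

For fixed $\boldsymbol\Pi$ and $\mathbf F$, the pair $(\mathbf o,\mathbf v)$ is a linear function of $\mathbf s$ plus independent Gaussian noise. That noise has the form $(\mathbf z,\tilde{\mathbf z},\mathbf g+\mathbf U\mathbf z)$ with $\|\mathbf U\|\le1$, so its covariance is at least $\mathbf I/4$. The densities of $(\mathbf o,\mathbf v)$ and of $\mathbf o$ therefore both satisfy
$$|\nabla\log p(\mathbf e)|\lesssim|\mathbf e|+\sqrt N+\|\mathbf F\|_F,$$
uniformly in $\boldsymbol\Pi$. Integrate this bound along the segment between the two coupled points. Cauchy–Schwarz and (17) show that the left sides of (18) differ by $O(N\epsilon^{1/16})$. This proves (15). ∎

**Completing the proof:** Put $\mathbf Q=\Phi(\mathbb E[\mathbf C\mid\mathbf W,\mathbf F]-\bar{\mathbf C})$. Then
$$\Phi(\mathbf C-\bar{\mathbf C})=\big(\Phi(\mathbf C)-\mathbb E[\Phi(\mathbf C)\mid\mathbf W,\mathbf F]\big)+\mathbf Q.$$
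Conditional expectation minimizes squared error. By (12) and (5), the integrated squared norm of the first term is $O(\sqrt\kappa)$.

Splitting a symmetric matrix into positive and negative parts and using (10) shows that $\|\Phi(\cdot)\|_1\le L\|\cdot\|_1$. Lemma 3, (13), and (14), with $\delta=\kappa^{1/128}$, give
$$\iint\|\mathbf Q\|_1\lesssim\delta+\kappa^{1/64}/\delta\lesssim\kappa^{1/128}.$$
By (11), $\|\mathbf Q\|_4\lesssim1$. Hölder's inequality gives $\|\mathbf Q\|_2^2\le\|\mathbf Q\|_1^{2/3}\|\mathbf Q\|_4^{4/3}$, and so $\iint\|\mathbf Q\|_2^2\lesssim\kappa^{1/192}$. ∎

## V. Examples

### A. Structured matrices

**Sparse and banded matrices:** Place $w$ independent $\mathcal N(0,1/w)$ entries in each column, at any fixed positions with $O(w)$ entries per row. Then $\kappa=1/w$. By Corollary 1, MMV-1 and MMV-2 have the same MMSE curve in the limit exactly when $w\to\infty$. The growth may be arbitrarily slow, and the positions play no role.

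**Correlated matrices with a mean:** Let each matrix have the law of $\mathbf B_0+\mathbf U_1\mathbf X\mathbf U_2$. Here $\mathbf X$ has i.i.d. $\mathcal N(0,1/N)$ entries, and the other three matrices are deterministic with bounded operator norms. Then $\kappa=O(1/N)$, so Theorem 1 applies even if the MMSE has no limit.

### B. Matrices with i.i.d. entries

Let $\iota(t)=f(0,t)$ be the mutual information per entry of the auxiliary channel alone. Define
$$\lambda(E)=\frac{R\gamma}{1+\gamma E},\qquad\Psi(E,t)=\iota\big(t+\lambda(E)\big)+\frac R2\log(1+\gamma E)-\frac{E\lambda(E)}2.$$
The free energy in [1, Theorem 1] equals $-J\Psi(E,0)$, up to a term that does not depend on $E$.

**Theorem 3 (Limiting MMSE).** *Let $M/N\to R>0$. Consider any Gaussian designs in which each $\mathbf F^j$ has i.i.d. $\mathcal N(0,1/N)$ entries. For every $\gamma>0$,*
$$f(\gamma,0)\to\min_{0\le E\le\rho}\Psi(E,0).$$
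*If the minimizer is unique, then $D(\gamma)$ converges to it.*

The proof is in Appendix C. The theorem covers independent matrices, identical matrices, and stationary Gauss–Markov sequences of matrices. It also covers $\mathbf F^j=\mathbf U_j\mathbf F^1\mathbf U_j'$ for any fixed orthogonal matrices, and matrices obtained by any fixed permutations of the $MN$ entries of $\mathbf F^1$. None of these choices moves the information theoretic phase transition in [1].

## VI. Conclusion

The agreement between MMV-1 and MMV-2 follows from two properties. The sign of each signal can be flipped separately, and each matrix spreads its randomness over many more than $N$ directions. Under these conditions, no jointly Gaussian dependence among the matrices affects the asymptotic mutual information or MMSE curve. For independent Gaussian entries, the second condition is also necessary.

Two cases remain open. We do not claim that $\kappa\to0$ is necessary for correlated entries, and our results do not decide the case of random circulant matrices. We also do not know whether Theorem 3 holds for every non-Gaussian joint law with the given Gaussian marginals.

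## Appendix

### A. Proof of Lemma 2

First fix $\mathbf F$, $\gamma$, and $l$. Let $\mathbf H_l$ consist of the $J$ columns of $\sqrt\gamma\,\mathbf F$ that multiply $\mathbf s_l$. Let $\mathbf u_{-l}$ be $\mathbf u$ without its $l$-th super symbol.

**Deconvolution:** The characteristic function of $P$ is $\chi(\mathbf b)=1-\rho+\rho e^{-|\mathbf b|^2/2}\ge1-\rho$. Hence $\nabla\chi/\chi$ is a Schwartz function. Fourier inversion gives a Schwartz function $\mathbf k:\mathbb R^J\to\mathbb R^J$ whose convolution with $P$ is the vector measure $\mathbf a\,P(d\mathbf a)$.

Since $\mathbf s_l$ is independent of $(\mathbf y-\mathbf H_l\mathbf s_l,\mathbf u_{-l})$,
$$\mathbb E[\mathbf s_l\mid\mathbf y,\mathbf u_{-l}]\;p(\mathbf y,\mathbf u_{-l})=\int\mathbf k(\mathbf a)\,p(\mathbf y-\mathbf H_l\mathbf a,\mathbf u_{-l})\,d\mathbf a.$$
The same identity holds without $\mathbf u_{-l}$. Multiply that version by $p(\mathbf u_{-l}\mid\mathbf y)$, subtract, and integrate the norm. For $\mathbf d_l=\mathbb E[\mathbf s_l\mid\mathbf y,\mathbf u_{-l}]-\mathbb E[\mathbf s_l\mid\mathbf y]$ we obtain
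$$\mathbb E|\mathbf d_l|\le\int|\mathbf k(\mathbf a)|\;\mathbb E\big\|p(\cdot\mid\mathbf y)-p(\cdot\mid\mathbf y+\mathbf H_l\mathbf a)\big\|_{L^1}\,d\mathbf a.\tag{19}$$
Here $p(\cdot\mid\mathbf y)$ may be taken to be the conditional density of all of $\mathbf u$, since this only increases the distance.

**Small shifts:** We have $\nabla_{\mathbf y}\log p(\mathbf u\mid\mathbf y)=-\mathbf w$, where $\mathbf w=\mathbb E[\mathbf z\mid\mathbf y,\mathbf u]-\mathbb E[\mathbf z\mid\mathbf y]$. Put $\mathbf v=\mathbf H_l\mathbf a$ and $m(\mathbf y)=\mathbb E[\,|\mathbf v^T\mathbf w|\mid\mathbf y]$. The distance in (19) is at most $\int_0^1m(\mathbf y+\theta\mathbf v)\,d\theta$. Shifting the noise and applying Cauchy–Schwarz gives
$$\mathbb E\,m(\mathbf y+\theta\mathbf v)=\mathbb E\big[m(\mathbf y)e^{\theta\mathbf v^T\mathbf z-\theta^2|\mathbf v|^2/2}\big]\le e^{|\mathbf v|^2/2}|\mathbf a|\,\eta_l,$$
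where $\eta_l^2=\mathbb E|\mathbf H_l^T\mathbf w|^2$.

**Averaging:** Now let $\mathbf F$ be random. By (2), $\mathbb E|\mathbf w|^2=2NJ\gamma[f_\gamma(\gamma,0)-f_\gamma(\gamma,t)]$. Its integral over $\gamma\in[0,L]$ is at most $2NJL\,f(0,t)\lesssim Nt$.

From here on, average also over uniform $l$ and uniform $\gamma\in[0,L]$. We have $\mathbb E[\mathbf w\mathbf w^T\mid\mathbf F,\gamma]\preceq\mathbf I$ and $\sum_l\mathbf H_l\mathbf H_l^T=\gamma\mathbf F\mathbf F^T$. The argument of (16) gives $\mathbb E\eta_l^2\lesssim\sqrt t$. Moreover, $\mathbb E\|\mathbf H_l\|^2\lesssim1$.

For $A\ge1$, bound the distance in (19) by $2$ whenever $|\mathbf a|>A$ or $\|\mathbf H_l\|>A$. This gives
$$\mathbb E|\mathbf d_l|\lesssim A^{-2}+Ae^{A^4/2}t^{1/4}.$$
The infimum over $A$ tends to zero with $t$. Since $\mathbb E|\mathbf d_l|^4\lesssim1$, the quantity $\mathbb E|\mathbf d_l|^2$ also tends to zero uniformly. It is the reduction in the squared error of $\mathbf s_l$ due to $\mathbf u_{-l}$. By (2), adding $\mathbf u_l$ reduces that error by at most a further $t\,\mathbb E|\mathbf s_l|^4$. ∎

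### B. Proof of Theorem 2

Here $t=0$, so $\mathbf S=\gamma\mathbf F^T\mathbf F$, with diagonal blocks $\mathbf S^j$. All conditional expectations are also conditional on $\mathbf F$. Put
$$\boldsymbol\zeta=\sqrt\gamma\,\mathbf F^T\mathbf z,\qquad\mathbf h=\sqrt\gamma\,\mathbf F^T\mathbf y=\boldsymbol\zeta+\mathbf S\mathbf s.$$

The best linear estimate is $\hat{\mathbf s}_{\rm lin}=\rho(\mathbf I+\rho\mathbf S)^{-1}\mathbf h$. It treats the channels separately, so its error $D_{\rm lin}$ depends only on the marginals. The posterior mean $\hat{\mathbf s}$ satisfies
$$D=D_{\rm lin}-\frac{\mathbb E|\hat{\mathbf s}-\hat{\mathbf s}_{\rm lin}|^2}{NJ},\qquad\hat{\mathbf s}-\hat{\mathbf s}_{\rm lin}=(\mathbf I+\rho\mathbf S)^{-1}\mathbb E[\mathbf s-\rho\boldsymbol\zeta\mid\mathbf y].\tag{20}$$

For quantities indexed by $l$, let $O(\gamma^q)$ denote a bound in every fixed $L^p$ norm, with $l$ uniform. Write $a_j=S_{ll}^j$. By (4) and conditional Gaussianity,
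$$a_j=O(\gamma),\qquad\boldsymbol\zeta_l=O(\gamma^{1/2}),\qquad(\mathbf S\mathbf s)_l=O(\gamma).$$

Given $\mathbf y$ and the other super symbols $\mathbf s_{-l}$, the variables $v_j=\zeta_l^j+a_js_l^j$ are known and are sufficient for $\mathbf s_l$. The conditional probability $\pi$ that $\mathbf s_l\ne\mathbf 0$ satisfies
$$\log\frac\pi{1-\pi}=\log\frac\rho{1-\rho}+\frac12\sum_i\Big[\frac{v_i^2}{1+a_i}-\log(1+a_i)\Big].$$
The logistic function has a bounded second derivative, so Taylor's theorem gives
$$\mathbb E[s_l^j-\rho\zeta_l^j\mid\mathbf y,\mathbf s_{-l}]=v_j\Big[\pi\,\frac{1+\rho a_j}{1+a_j}-\rho\Big]=\psi_j(\mathbf v)+O(\gamma^{5/2}),$$
where
$$\psi_j(\mathbf v)=\frac{\rho(1-\rho)}2\Big[v_j^3-3a_jv_j+v_j\sum_{i\ne j}(v_i^2-a_i)\Big].$$

The values of $\psi_j$ at $\mathbf v$, $\mathbf h_l$, and $\boldsymbol\zeta_l$ differ by $O(\gamma^2)$. Since $\mathbf h_l$ is a function of $\mathbf y$,
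$$\mathbb E[s_l^j-\rho\zeta_l^j\mid\mathbf y]=r_l^j+O(\gamma^2),\qquad r_l^j=\psi_j(\boldsymbol\zeta_l).$$

Given $\mathbf F$, the vector $\boldsymbol\zeta$ is Gaussian with covariance $\mathbf S$. Orthogonality of Hermite polynomials gives
$$\mathbb E[r_l^jr_k^j\mid\mathbf F]=\frac{\rho^2(1-\rho)^2}2\Big[3(S_{lk}^j)^3+\sum_{i\ne j}S_{lk}^j(S_{lk}^i)^2\Big].$$
Consequently,
$$\mathbb E\big|\mathbf r-(\mathbf I+\rho\mathbf S)^{-1}\mathbf r\big|^2\le\mathbb E\,\mathbf r^T\mathbf S\mathbf r\lesssim\sum_{j,l,k}\mathbb E(S_{lk}^j)^4\le\mathbb E\operatorname{tr}\mathbf S^4\lesssim N\gamma^4.$$
Thus $\hat{\mathbf s}-\hat{\mathbf s}_{\rm lin}$ differs from $\mathbf r$ by $O(\gamma^2)$ in root mean square per entry, while $r_l^j=O(\gamma^{3/2})$. Write $S_{ll}^j=\gamma c_l^j$. Then (20) becomes
$$D=D_{\rm lin}-\frac{\rho^2(1-\rho)^2\gamma^3}{2NJ}\sum_{l,j}\mathbb E\Big[3(c_l^j)^3+\sum_{i\ne j}c_l^j(c_l^i)^2\Big]+O(\gamma^{7/2}).$$
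Each mixed moment equals $\mathbb Ec_l\,\mathbb Ec_l^2$ in MMV-1 and $\mathbb Ec_l^3$ in MMV-2. Subtraction proves the theorem. ∎

### C. Proof of Theorem 3

We show that $f(\gamma,t)\to\min_E\Psi(E,t)$. Since $\kappa=M/N^2\to0$, Theorem 1 reduces this to MMV-1. We derive a differential equation in the spirit of [21], and solve it by the adaptive interpolation method of Barbier and Macris [22].

**A differential equation:** Represent MMV-1 in (7) with one $\xi_k$ for each entry. The identity $\mathbb E\sum_k\xi_k\partial_k\mathcal I=\mathbb E\sum_k\partial_k^2\mathcal I$ and (2) give
$$2f_\gamma=\frac MN\,D-\frac1{2NJ}\,\mathbb E\langle\mathbf C,\Phi(\mathbf C)\rangle.$$
By Lemma 1 and (5), replacing $\mathbf C$ by $\bar{\mathbf C}$ causes an error that vanishes in $L^1([0,L]^2)$.

Let $Ne_j$ and $Nm_j$ be the traces of the $\mathbf s^j$ and $\mathbf z^j$ blocks of $\bar{\mathbf C}$. Direct calculation, using $\mathbf 0\preceq\bar{\mathbf C}\preceq\mathbf I$, gives
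$$\frac{\langle\bar{\mathbf C},\Phi(\bar{\mathbf C})\rangle}{2NJ}=\frac1J\sum_je_jm_j+O(1/N).$$
The $m_j$ are bounded. By exchangeability of the channels, $\mathbb Ee_j=D$ and $\mathbb Em_j=2\gamma f_\gamma$.

We next show that $e_j$ concentrates. The gradient of $\mathcal I$ in $\mathbf F^j$ is $-\sqrt\gamma$ times a block of $\bar{\mathbf C}$. The Gaussian Poincaré inequality thus gives $\operatorname{Var}\mathcal I\lesssim1$. This remains true when $t$ is raised by $\delta$ in channel $j$ only. The resulting increase in $\mathcal I$, multiplied by $2/(N\delta)$, lies between $e_j(\gamma,t+\delta)$ and $e_j(\gamma,t)$. Hence
$$\mathbb E|e_j-D|\le2[D(\gamma,t)-D(\gamma,t+\delta)]+O\big(1/(N\delta)\big).$$
For $\delta=N^{-1/2}$, the integral of the right side tends to zero. We conclude that
$$2f_\gamma=h(\gamma,D)+\mathrm{err},\qquad h(\gamma,e)=\frac{Re}{1+\gamma e},\qquad\iint|\mathrm{err}|\to0.\tag{21}$$

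**Solving the equation:** Fix $\gamma$, $t$, and $0<\eta\le1$, and take $L\ge\gamma+t+1+R\gamma$. For $t_0\in[t,t+\eta]$, define a path on $[0,\gamma]$ by
$$T(\gamma)=t_0,\qquad T'(\tau)=-h_e(\tau,e(\tau)).$$
Write $D_\tau=D(\tau,T(\tau))$. By (21),
$$2f(\gamma,t_0)=2\iota(T(0))+\int_0^\gamma\big[h(\tau,D_\tau)-h_e(\tau,e(\tau))D_\tau+\mathrm{err}\big]\,d\tau.\tag{22}$$

We use two choices: $e(\tau)\equiv E$ and $e(\tau)=D_\tau$. In both, $\partial T(\tau)/\partial t_0\ge1$. For the second choice, this holds because the logarithmic derivative in $\tau$ of $\partial T/\partial t_0$ is $-h_{ee}\,\partial_tD\le0$. The error in (22) therefore vanishes after averaging over $t_0$.

Concavity of $h$ in $e$ gives
$$h(\tau,e')-h_e(\tau,e)e'\le h(\tau,e)-h_e(\tau,e)e.\tag{23}$$
Also $\int_0^\gamma h(\tau,E)\,d\tau=R\log(1+\gamma E)$ and $\int_0^\gamma h_e(\tau,E)\,d\tau=\lambda(E)$.

For the first choice, apply (23) with $(e,e')=(E,D_\tau)$. This gives $f(\gamma,t_0)\le\Psi(E,t_0)$, up to the error.

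For the second choice, $0\le D_\tau\le\rho$, so some $E\in[0,\rho]$ satisfies $\lambda(E)=\int_0^\gamma h_e(\tau,D_\tau)\,d\tau$. Apply (23) with $(e,e')=(D_\tau,E)$. This gives $f(\gamma,t_0)\ge\Psi(E,t_0)$, up to the error.

Average over $t_0$, let $N\to\infty$, and then let $\eta\to0$. This proves $f(\gamma,t)\to\min_E\Psi(E,t)$.

**The MMSE:** Return to a general design. We have
$$\partial_E\Psi(E,0)=\tfrac12\lambda'(E)\big[2\iota'(\lambda(E))-E\big].$$
This is negative at $E=0$ and positive at $E=\rho$. Every minimizer therefore satisfies $2\iota'(\lambda(E))=E$. By the envelope theorem, the right derivative of $\min_E\Psi(E,t)$ at $t=0$ is $E_*(\gamma)/2$, where $E_*(\gamma)$ is the smallest minimizer.

Let $N\to\infty$ and then $t\to0$ in (8). Lemma 2 and bounded convergence give
$$\int_0^L|D(\gamma)-E_*(\gamma)|\,d\gamma\to0.$$
Where the minimizer is unique, $E_*$ is continuous. Since $D$ is nonincreasing in $\gamma$, it converges pointwise there. ∎
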